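# Sketching with limited memory: the optimal error of sketch based solvers on large random ridge systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a ridge system $Aw=b$ can be solved by an arbitrary algorithm that sees $A$ through exact sketches and has limited memory between them. Here $A$ is a shifted $m\times m$ symmetric Gaussian matrix. Its condition number $\kappa$ and the target error $\epsilon$ stay fixed as $m\to\infty$.

Suppose first that the sketches are chosen independently of $A$ and that the memory is $m^{1+o(1)}$ bits. For a fixed number of sketches of any type, we give a formula for the smallest attainable error. It implies that, for small $\epsilon$, every such method with sketch size $\tau\le m/256$ needs $\Omega\big((m/\tau)(\sqrt\kappa-1)\log(1/\epsilon)\big)$ iterations. For uniform Subsample sketches with $\tau=o(m)$ and a constant vector $b$, the optimal squared relative error after $\theta$ passes is
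$$q\,e^{-\theta(2-q-q^2)},\qquad q=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
Per column read, this rate beats conjugate gradients exactly when $\kappa$ exceeds about $5.6$, by a factor that tends to three as $\kappa\to\infty$.

For solvers that read entries of $A$, we prove that $\Omega\big(m^2(\sqrt\kappa-1)\log(1/\epsilon)\big)$ reads are needed even with $o(m^2)$ bits of memory. The reading order may be any order that depends on $A$ through $o(m)$ bits. If the number of right-hand sides tends to infinity, it may also be any adaptive choice of columns.

## 1 Introduction

In its primal, dual and kernel forms, ridge regression leads to a positive definite system
$$Aw=b,\qquad A=B+\lambda I\in\mathbb R^{m\times m},\quad B\succeq0. \tag{1}$$
A sketch-and-project method [GR15] solves (1) by repeatedly drawing $S_k\in\mathbb R^{m\times\tau}$, forming $AS_k$ and updating a few stored vectors.

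Gazagnadou, Ibrahim and Gower [GIG21] asked whether such methods can outperform conjugate gradients (CG). They tested Gaussian, Subsample, Count, SubCount and Hadamard sketches, together with momentum and acceleration. Testing or analysing particular variants leaves open whether another sketch or another update would do far better.

A limit valid for all variants has to involve memory. About $m/\tau$ generic sketches determine $A$, so an algorithm that remembers everything can stop there. This suggests the following goal.

> **Main objective:** Given a sequence of sketches, find the smallest error that any algorithm with limited memory can reach.

We achieve this for a standard random matrix model in the limit of large dimension. The answer is easiest to describe when the sketches reveal entries of $A$. The solution of (1) is a sum, over walks on the index set, of products of entries. An algorithm with nearly linear memory can collect the walks whose entries it gets to read *in the order of the walk*. We prove that its output is asymptotically uncorrelated with the sum over the remaining walks, however it encodes information.

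Section 2 relates our results to earlier work, and Section 3 defines the class of solvers. Section 4 expands the solution, and Section 5 finds the optimal error. We specialize to the Subsample sketch in Section 6, and treat larger memory and adaptive sampling in Section 7.

## 2 Background and contributions

**Sketch-and-project and CG.** Accelerated coordinate descent matches the classical complexity bound of CG [LS13], and acceleration extends to general sketches [GHRS18]. Sketching can do much better when $A$ has large outlying eigenvalues [DLNR24, DNRY25]. A comparison with CG was posed as an open problem in [A+26, §2.3], and [CLHD26] studies it for plain coordinate descent. These comparisons concern specific algorithms.

*Contributions.* For the random system of Section 2.1, which has no outliers, we optimize over all algorithms with $m^{1+o(1)}$ bits of memory and sketches independent of $A$. Theorem 5.2 gives the optimal error for a fixed number of sketches. Theorem 6.1 gives the whole optimal convergence curve for uniform subsampling with a constant right-hand side. The algorithms that attain these errors have large constants and serve only to show sharpness.

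**Lower bounds from counting queries.** Solving (1) takes $\Omega(\sqrt\kappa\log(1/\epsilon))$ matrix-vector products, for deterministic algorithms [NY83] and for randomized ones [DEM26, Sha26]; see also [BHSW20]. Such arguments ignore memory, so they cannot force more than one pass over the columns of $A$. Larger bounds for coordinate methods restrict the form of the updates [LS13, AS16].

*Contributions.* Corollary 5.3 forces order $\sqrt\kappa\log(1/\epsilon)$ passes with no restriction on the updates. It assumes $m^{1+o(1)}$ bits of memory and sketches of size $\tau\le m/256$ that are independent of $A$.

**Lower bounds from memory.** Regression in a single pass needs quadratic memory [DKS19]. For a stream of independent isotropic Gaussian examples in dimension $d$, subquadratic memory forces $\Omega(d\log\log(1/\epsilon))$ examples at very small $\epsilon$ [SSV19]. A recent preprint improves this to $\Omega(d\log(1/\epsilon))$ [OAI26]. In these models an example is seen once. Sharan, Sidford and Valiant [SSV19, §1.1] also ask for tradeoffs when the examples sit in read-only memory and may be fetched repeatedly.

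*Contributions.* Theorem 7.2 gives such a tradeoff for $o(m^2)$ bits, tight up to a constant factor. It covers every order of reading entries that depends on $A$ through $o(m)$ bits. It covers fully adaptive access to the equations when the number of right-hand sides grows. Fully adaptive access with one right-hand side remains open, as does the case where $\kappa$ grows polynomially with $m$.

**Techniques.** Lemma 5.1 is a Gaussian analogue of the pointer jumping bound of Viola and Wigderson [VW09]. It shares their idea of following many instances at once, and uses conditionally independent copies as in entropy proofs of Sidorenko-type inequalities. Grouping inputs by the times at which they are read is classical for branching programs [BNS92, BRS93]. The vanishing of crossing pairings in Lemma 4.1 is the mechanism behind intrinsic freeness [BBH23]. The correction term in that lemma is the Onsager term of approximate message passing [BM11].

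### 2.1 The random linear system

Let $\mathcal S$ be the space of symmetric $m\times m$ matrices with the Frobenius inner product. Let $G$ be the centered Gaussian element of $\mathcal S$ with covariance $\frac2m\mathrm{Id}$, so its off-diagonal entries have variance $1/m$. Fix $\kappa>1$ and put
$$u=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad q=u^2,\qquad A=(1+u^2)I-uG. \tag{2}$$
The extreme eigenvalues of $G$ tend to $\pm2$. Those of $A$ therefore tend to $(1\pm u)^2$, whose ratio is $\kappa$. In particular, $A$ has the form (1) with high probability for any fixed $0<\lambda<(1-u)^2$.

The right-hand side is a deterministic $b\in\mathbb R^{m\times r}$ with $b^\top b=I/r$. In Sections 5 and 6 we take $r=1$. We write $w^*=A^{-1}b$ and
$$\operatorname{err}(\hat w)=\|\hat w-w^*\|_F^2\,/\,\|w^*\|_F^2 .$$

All limits are taken as $m\to\infty$, and "with high probability" means with probability tending to one. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. We write $\|\cdot\|$ for the spectral norm and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. A random matrix is *admissible* if it is centered Gaussian with covariance at most $\frac2m\mathrm{Id}$. The standard facts (F1)–(F5) used below are stated in the appendix.

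## 3 Sketching solvers with limited memory

**Definition 3.1.** A *solver with $M$ bits of memory* consists of subspaces $E_1,\dots,E_K\subseteq\mathcal S$ and arbitrary measurable maps
$$z_k=\Phi_k(z_{k-1},P_{E_k}A)\in\{0,1\}^M,\qquad \hat w=\Phi(z_K),$$
where $P_E$ is the orthogonal projection onto $E$. The subspaces, the maps and $z_0$ may depend on $b$, $\kappa$ and a random seed independent of $A$. The solver makes $m^{-2}\sum_k\dim E_k$ *passes*.

Seeing $AS$ is equivalent to seeing $P_EA$ for $E=\{SY^\top+YS^\top:Y\in\mathbb R^{m\times\tau}\}$, and $\dim E\le m\tau$. The definition thus includes all three algorithms of [GIG21], with any of their sketches, once the stored vectors are rounded to $m^{o(1)}$ bits per entry. The seed is stored for free, and there is no limit on time or space within an iteration.

We will fix the seed. Our estimates hold along every sequence of deterministic solvers, so they are uniform and can be averaged over the seed.

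Two reductions are useful for lower bounds. We may *merge* consecutive iterations into a *round*, whose subspace is the sum of theirs. We may also assume that $\|\hat w\|_F$ is bounded, by projecting $\hat w$ onto a fixed ball that contains $w^*$ with high probability.

## 4 Expanding the solution in words

A *word* of length $j$ is a tuple $L=(L_1,\dots,L_j)$ of linear maps $\mathcal S\to\mathbb R^{m\times m}$ that do not increase the Frobenius norm. Write $G=(G_1+\dots+G_j)/\sqrt j$, where the $G_i$ are independent and distributed as $G$. Define
$$x_L=L_j(G_j)\cdots L_1(G_1)\,b,\qquad \omega(L)=\mathbb E\|x_L\|_F^2,\qquad V_L=j^{j/2}\,\mathbb E[x_L\mid G]. \tag{3}$$
We call $\omega(L)$ the *weight* of $L$. The empty word has $x_L=V_L=b$.

By (F5), $V_L$ is obtained from $L_j(G)\cdots L_1(G)b$ by replacing each product of Gaussian variables with its Wick product. The representation (3) lets us work with independent factors. Indeed, if $\hat w$ is a function of $G$, Jensen's inequality gives
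$$\|\langle\hat w,V_L\rangle\|_p\le j^{j/2}\|\langle\hat w,x_L\rangle\|_p\qquad(p\ge1). \tag{4}$$

**Lemma 4.1.** The following statements hold uniformly over words of bounded length.

(a) If $L$ and $L'$ have the same length, then $\mathbb E\langle V_L,V_{L'}\rangle=\mathbb E\langle x_L,x_{L'}\rangle+O(m^{-1/2})$. Otherwise $\mathbb E\langle V_L,V_{L'}\rangle=0$.

(b) Up to an error $O(m^{-1/2})$ in $L^2$,
$$V_{(L_1,\dots,L_j)}=L_j(G)V_{(L_1,\dots,L_{j-1})}-\mathbb E[L_j(G)L_{j-1}(G)]\,V_{(L_1,\dots,L_{j-2})},$$
where the last term is absent for $j=1$.

(c) Let $f=\|\sum c_LV_L\|_F$, with boundedly many terms and bounded coefficients. Then $\|f-\mathbb Ef\|_p=O(\sqrt{p/(mr)})$ for $2\le p=O(m)$.

(d) If $j$ is even and the $L_i$ are orthogonal projections of $\mathcal S$, then
$$\omega(L)\le\prod_{i\text{ even}}\frac{4\operatorname{rank}L_i}{m^2}.$$

*Proof.* Parts (a), (b) and (d) follow by summing over the columns of $b$, so for these parts let $b$ be a unit vector.

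Expand $G$ in independent standard Gaussians $g_\alpha$, using an orthonormal basis of $\mathcal S$. The coefficients of the Wick products $:\!g_{\alpha_1}\cdots g_{\alpha_j}\!:$ in $V_L$ form the tensor $T_L=2^{j/2}(L_1^*\otimes\dots\otimes L_j^*\otimes I)\mathcal P$, where
$$\mathcal P=m^{-j/2}\sum_{v_0,\dots,v_j}b_{v_0}\,(e_{v_1}e_{v_0}^\top)\otimes\dots\otimes(e_{v_j}e_{v_{j-1}}^\top)\otimes e_{v_j}.$$

Number the tensor slots $1,\dots,j+1$. For nonempty $Q\subseteq\{1,\dots,j\}$, let $c(Q)$ count the indices $i\in\{1,\dots,j\}$ such that exactly one of $i,i+1$ lies in $Q$. Flatten $\mathcal P$ into a matrix whose rows are indexed by the slots in $Q$. The index $v_i$ joins slots $i$ and $i+1$ through a factor $m^{-1/2}I$. The flattening therefore has $m^{c(Q)}$ nonzero singular values, all equal to $m^{-c(Q)/2}$. Since the $L_i^*$ are contractions, the corresponding flattening of $T_L$ has
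$$\text{nuclear norm}\le2^{j/2}m^{c(Q)/2},\qquad\text{spectral norm}\le2^{j/2}m^{-c(Q)/2}. \tag{5}$$

(a) Wick products of different orders are orthogonal. For equal lengths, (F5) gives $\mathbb E\langle V_L,V_{L'}\rangle=\sum_\sigma\langle T_L,\sigma T_{L'}\rangle$, where $\sigma$ permutes the first $j$ slots. The identity contributes $\mathbb E\langle x_L,x_{L'}\rangle$. Any other permutation matches some initial segment, which has $c=1$, with a set that is not an initial segment and so has $c\ge2$. By (5) and the duality of the two norms, its contribution is at most $2^jm^{-1/2}$ in absolute value.

(b) By the product rule in (F5), $L_j(G)V_{(L_1,\dots,L_{j-1})}$ equals $V_L$ plus one term for each $i<j$, in which slots $i$ and $j$ of $T_L$ are contracted. The term $i=j-1$ is the stated correction. For $i\le j-2$ we have $c(\{i,j\})\ge3$. Contraction applies this flattening to the identity of $\mathcal S$, which has Frobenius norm at most $m$. By (5), the resulting coefficient tensor has norm $O(m^{-1/2})$.

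(c) The matrices $G_i-G/\sqrt j$ are jointly independent of $G$. Differentiating (3) in a direction $H$ thus replaces one factor at a time by $L_i(H)/\sqrt j$. The resulting product has Frobenius norm at most $\|H\|_F\|b\|\prod_{l\ne i}\|L_l(G_l)\|$. Since $\|b\|=r^{-1/2}$, the claim follows from (F1), (F2) and the inequalities of Jensen and Hölder.

(d) For a fixed vector $x$, the covariance of $L_{i-1}(G_{i-1})x$ is at most $\frac2m\|x\|^2I$. Also $\mathbb E\|L_i(G_i)\|_F^2=\frac2m\operatorname{rank}L_i$. Apply these two facts to successive pairs of factors. ∎

Let $h_j=V_{(\mathrm{Id},\dots,\mathrm{Id})}$ for the word of length $j$, and put $w_J=\sum_{j=0}^Ju^jh_j$.

A *splitting* of length $j$ is a family of boundedly many words such that $\sum_Lx_L=G_j\cdots G_1b$ and $\mathbb E\langle x_L,x_{L'}\rangle=0$ for distinct members. Then $\sum_LV_L=h_j$. Since $\mathbb EG^2=(1+1/m)I$, the weights in a splitting sum to $(1+1/m)^j$.

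**Lemma 4.2.** We have $\|w^*\|_F^2=(1-q)^{-1}+o_P(1)$, and for fixed $J\ge1$,
$$\|w^*-w_J\|_F\le 2u^{J+1}(1-u)^{-2}+o_P(1). \tag{6}$$
For each $j\le J$, let $\mathcal U_j$ be a subfamily of a splitting of length $j$. Set
$$\psi=\sum_{j\le J}u^j\sum_{L\in\mathcal U_j}V_L,\qquad \Omega=\sum_{j\le J}q^j\sum_{L\in\mathcal U_j}\omega(L).$$
Then $\|\psi\|_F^2=\Omega+o_P(1)$, and simultaneously for all $\hat w$,
$$\|\hat w-w_J\|_F^2\ge\Omega-2\langle\hat w,\psi\rangle-o_P(1). \tag{7}$$
The error in (7) is uniform over any $e^p$ choices of the families, provided $2\le p=O(m)$ and $p=o(mr)$.

*Proof.* By Lemma 4.1(a) and (c), the $h_j$ are asymptotically orthonormal. By (b), $Gh_j=h_{j+1}+h_{j-1}+o_P(1)$, with $h_{-1}=0$. Substituting in (2) gives
$$Aw_J=b+u^{J+2}h_J-u^{J+1}h_{J+1}+o_P(1).$$
This proves (6). Letting $J\to\infty$ gives the limit of $\|w^*\|_F^2$.

By (a), the mean squares of $\|\psi\|_F$, $\|w_J\|_F$ and $\|w_J-\psi\|_F$ are, up to $o(1)$,
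$$\Omega,\qquad\sum_{j\le J}q^j,\qquad\sum_{j\le J}q^j-\Omega.$$
By (c), each of these norms is within $o(1)$ of its root mean square in $L^p$. This remains true for the largest deviation over $e^p$ choices, because taking that maximum costs at most a factor $e$ in $L^p$. Finally,
$$\|\hat w-w_J\|_F^2\ge2\langle w_J-\hat w,\psi\rangle-\|\psi\|_F^2=\|w_J\|_F^2-\|w_J-\psi\|_F^2-2\langle\hat w,\psi\rangle.\qquad∎$$

To bound the error from below, it now suffices to find words that are uncorrelated with the output.

## 5 The optimal error

Throughout this section $r=1$.

### 5.1 Products that cannot be predicted

In the next lemma each sender sees every factor but one. This generality is what allows us to handle dense sketches.

**Lemma 5.1.** Fix $j$, and let $Y_1,\dots,Y_j$ be independent admissible $m\times m$ matrices. Let $\mu_1,\dots,\mu_j$ be messages of $M$ bits, where $\mu_i$ is a function of $\mu_1,\dots,\mu_{i-1}$ and $(Y_l)_{l\ne i}$. Let $\hat w$ be a function of the messages with $\|\hat w\|\le1$. If $M=o(m^{1+1/j})$, then
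$$\mathbb E|\langle\hat w,Y_j\cdots Y_1b\rangle|\to0.$$

*Proof.* We run the protocol on many inputs that share most of their messages. The messages will then be too short to describe how the next matrix acts on all the partial products.

Put $N=\lfloor m^{1/j}\rfloor$, so that $M=o(mN)$. At stage $i\in\{0,\dots,j-1\}$ we will have $N$ copies $Y_l^1,\dots,Y_l^N$ of each $Y_l$ with $l\le i$. They are defined jointly with $Y_{>i}=(Y_{i+1},\dots,Y_j)$. Each $a\in[N]^i$ selects an input
$$Y(a)=(Y_1^{a_1},\dots,Y_i^{a_i},Y_{>i}).$$
Let $Z_i$ consist of all the copies and of the first $i$ messages on each input $Y(a)$. Let $X_i$ be the $m\times N^i$ matrix with columns $x(a)=Y_i^{a_i}\cdots Y_1^{a_1}b$. We maintain three properties, where $\mathrm I$ denotes mutual information.

1. Each $Y(a)$ has the law of $(Y_1,\dots,Y_j)$.
2. $\mathrm I(Y_{>i};Z_i)\le iN^{i-1}M$.
3. $X_i=X'+X''$, with $\|X'\|=O_P(1)$ and $\|X''\|_F^2=o_P(N^i)$.

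They hold at stage $0$. Assume that they hold at stage $i-1$, where $1\le i\le j$, and put $n=N^{i-1}$. Since $Y_i$ and $Y_{>i}$ are independent, the chain rule gives
$$\mathrm I(Y_{>i};Z_{i-1})+\mathrm I(Y_i;Z_{i-1},Y_{>i})=\mathrm I(Y_{\ge i};Z_{i-1})\le(i-1)nM/N. \tag{8}$$
By (F3) we can write
$$Y_i=Y'+Y'',\qquad\mathbb E\|Y''\|_F^2\le\frac{4jnM}{mN}=o(n), \tag{9}$$
where $Y'$ has the law of $Y_i$ and is independent of $(Z_{i-1},Y_{>i})$.

*The next stage.* Suppose $i<j$. Given $(Z_{i-1},Y_{>i})$, draw $N$ conditionally independent copies $(Y_i^c,Y'_c,Y''_c)$ of the triple in (9). Each $(Z_{i-1},Y_i^c,Y_{>i})$ has the law of $(Z_{i-1},Y_i,Y_{>i})$. This gives property 1.

The same equality of laws shows that the first $i-1$ messages on input $Y(a,c)$ are almost surely those already recorded for $a$. As $\mu_i$ does not use $Y_i$, it too is the same for all $c$. Thus $Z_i$ adds only $n$ messages to the new copies. Conditional independence of the copies gives
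$$\begin{aligned}\mathrm I(Y_{>i};Z_i)&\le\mathrm I(Y_{>i};Z_{i-1})+N\,\mathrm I(Y_{>i};Y_i\mid Z_{i-1})+nM\\&\le\mathrm I(Y_{>i};Z_{i-1})+N\,\mathrm I(Y_i;Z_{i-1},Y_{>i})+nM\;\le\; inM,\end{aligned}$$
where the last step uses (8). This is property 2.

For property 3, write $X_{i-1}=X'+X''$. Let the columns of $U$ be an orthonormal basis of the range of $X_{i-1}$, chosen as a function of $Z_{i-1}$. After projecting $X'$ and $X''$ onto this range, we have $X'=UU^\top X'$. The $c$-th block of $X_i$ is
$$Y_i^cX_{i-1}=(Y'_cU)\,U^\top X'+\big(Y''_cX'+Y_i^cX''\big).$$
Given $U$, the matrix $[Y'_1U,\dots,Y'_NU]$ is admissible and has at most $nN\le m$ columns. By (F1), the first terms together have spectral norm $O_P(1)$. The squared Frobenius norms of the second terms sum to at most
$$2\|X'\|^2\sum_c\|Y''_c\|_F^2+2\|X''\|_F^2\sum_c\|Y_i^c\|^2=o_P(nN).$$

*The last factor.* Now let $i=j$. Since $\mu_j$ does not use $Y_j$, the output $\hat w(a)$ on input $Y(a)$ is a function of $Z_{j-1}$. So is $x(a)$, and hence $\mathbb E|\langle\hat w(a),Y'x(a)\rangle|=O(m^{-1/2})$. Moreover $\|Y''\|\le\|Y_j\|+\|Y'\|=O_P(1)$, so
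$$\|Y''X_{j-1}\|_F\le\|Y''\|_F\|X'\|+\|Y''\|\,\|X''\|_F=o_P(\sqrt n).$$
By the Cauchy–Schwarz inequality,
$$\frac1n\sum_a|\langle\hat w(a),Y_jx(a)\rangle|=o_P(1).$$
By property 1 and (F1), this average is bounded in $L^2$, so its expectation tends to zero. By property 1 again, that expectation is the one in the statement. ∎

### 5.2 Timely and late words

Consider $T$ rounds with subspaces $E_1,\dots,E_T$, and add a fictitious round with $E_{T+1}=\mathcal S$. Let $P_{s,t}$ project onto $E_s+\dots+E_t$, with $P_{s,s-1}=0$. Then
$$\Delta_{s,t}=P_{s,t}-P_{s,t-1}$$
projects onto what round $t$ adds to rounds $s,\dots,t-1$. For fixed $s$, the projections $\Delta_{s,s},\dots,\Delta_{s,T+1}$ are mutually orthogonal and sum to the identity.

Each sequence $1=t_0\le t_1\le\dots\le t_j\le T+1$ defines a word
$$L=(\Delta_{t_0,t_1},\Delta_{t_1,t_2},\dots,\Delta_{t_{j-1},t_j}). \tag{10}$$
These words form a splitting. Summing over $t_j$, then over $t_{j-1}$, and so on, gives $G_j\cdots G_1b$. At the first place where two sequences differ, the corresponding factors are independent and centered, which gives orthogonality.

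Call the word (10) *timely* if $t_j\le T$, and *late* otherwise. Let $\rho_j$ be the total weight of the timely words of length $j$, with $\rho_0=1$. Define
$$e^*=(1-q)\sum_{j\ge0}q^j(1-\rho_j). \tag{11}$$
Since $0\le\rho_j\le(1+1/m)^j$, the series converges uniformly for large $m$.

**Theorem 5.2 (Optimal error).** Fix $\kappa$ and $T$, and consider the system (2) with $r=1$. For each $m$, let $E_1,\dots,E_T$ be any subspaces of $\mathcal S$ chosen independently of $A$.

(i) Every solver that uses these subspaces and $m^{1+o(1)}$ bits of memory satisfies $\operatorname{err}(\hat w)\ge e^*-o_P(1)$.

(ii) For every $\eta>0$, some solver that uses these subspaces and $O(m\log m)$ bits satisfies $\operatorname{err}(\hat w)\le e^*+\eta$ with high probability.

*Proof.* (i) Let $L$ be a late word of length $j$, and put $Y_i=L_i(G_i)$. Condition on all the matrices $G_i-Y_i$. They are independent of $Y_1,\dots,Y_j$, because the $L_i$ are orthogonal projections. Then $G$ equals $(Y_1+\dots+Y_j)/\sqrt j$ plus a known matrix.

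The matrix $Y_i$ is orthogonal to $E_t$ for $t_{i-1}\le t<t_i$. These rounds can therefore be carried out without knowing $Y_i$. Let $\mu_i$ be the memory state after round $t_i-1$. The $\mu_i$ satisfy the hypothesis of Lemma 5.1, and $\mu_j$ is the final state because $t_j=T+1$. That lemma and (4) give $\langle\hat w,V_L\rangle=o_P(1)$.

Now apply (7) with $\mathcal U_j$ the set of late words. We obtain
$$\|\hat w-w_J\|^2\ge\sum_{j\le J}q^j(1-\rho_j)-o_P(1).$$
Use (6), divide by $\|w^*\|^2$, and let $J\to\infty$ after $m\to\infty$.

(ii) Fix a large $J$. For all timely words of length $j\le J$ in parallel, start from $v_0=b$ and compute
$$v_i=L_i(G)v_{i-1}-\mathbb E[L_i(G)L_{i-1}(G)]\,v_{i-2}, \tag{12}$$
omitting the correction for $i=1$. Output the sum of $u^jv_j$ over these words.

We check that $v_i$ can be completed in round $t_i$. The map $L_i$ vanishes on the orthogonal complement of $E_{t_{i-1}}+\dots+E_{t_i}$. Hence there are linear maps $\Lambda_t$ such that
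$$L_i(G)v_{i-1}=\sum_{t=t_{i-1}}^{t_i}\Lambda_t(P_{E_t}G)\,v_{i-1}.$$
By induction, $v_{i-1}$ is available in round $t_{i-1}$. Each round can thus add its own term.

Round each $v_i$ and each summand to the grid $m^{-2}\mathbb Z^m$, and store the partial sums coordinatewise modulo $m$. The completed sum has norm $O_P(1)$, so it is recovered with high probability even if the summands are large. The number of words is bounded, so $O(m\log m)$ bits suffice.

By Lemma 4.1(b), (F1) and induction, $v_j=V_L+o_P(1)$. The output is therefore $w_J-\psi+o_P(1)$, where $\psi$ collects the late words. Lemma 4.2 completes the proof. ∎

### 5.3 Iteration complexity

**Corollary 5.3.** Fix $\kappa$ and $\theta$. Consider a solver with $m^{1+o(1)}$ bits of memory and any number of iterations. Suppose that $\dim E_k\le m^2/256$ for all $k$ and that the solver makes at most $\theta$ passes. Then with high probability
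$$\operatorname{err}(\hat w)\ge\tfrac13\,q^{512\theta+2}.$$

*Proof.* Merge iterations greedily into rounds whose dimensions sum to at most $m^2/256$. Any two consecutive rounds together exceed this amount, so there are $T\le512\theta+1$ rounds.

In a timely word every factor has rank at most $m^2/256$. For even $j\ge T$, Lemma 4.1(d) gives
$$\rho_j\le\binom{T+j-1}{j}64^{-j/2}\le4^j8^{-j}\le\tfrac14 .$$
Keeping only these terms in (11) gives $e^*\ge\frac38q^{T+1}-o(1)$. Now apply Theorem 5.2(i). ∎

We have $\log(1/q)\le4/(\sqrt\kappa-1)$. Reaching a fixed error $\epsilon$ with sketches of size $\tau\le m/256$ therefore takes, asymptotically, at least
$$\frac m\tau\cdot\frac{(\sqrt\kappa-1)\log\frac1{3\epsilon}-8}{2048} \tag{13}$$
iterations. This applies to every sketch in [GIG21], with any momentum or acceleration rule that fits in the memory bound.

The order in (13) is attained by reading the columns cyclically. The recurrence for $h_j$ produces $w_J$ in $J$ passes, and $\operatorname{err}(w_J)=q^{J+1}+o_P(1)$.

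## 6 Specialized theory for the Subsample sketch

A uniform Subsample sketch reveals $\tau$ columns of $A$, drawn uniformly without replacement and independently at each iteration. For these sketches, (11) has a closed form.

**Theorem 6.1 (Optimal convergence curve).** Fix $\kappa$ and $\theta>0$, and let $b=m^{-1/2}(1,\dots,1)^\top$. Consider $\lceil\theta m/\tau\rceil$ uniform Subsample sketches with $\tau=o(m)$, and put
$$e(\theta)=q\exp\big(-\theta(2-q-q^2)\big).$$
Every solver that uses these sketches and $m^{1+o(1)}$ bits has $\operatorname{err}(\hat w)\ge e(\theta)-o_P(1)$. For every $\eta>0$, some solver that uses them and $O(m\log m)$ bits has $\operatorname{err}(\hat w)\le e(\theta)+\eta$ with high probability.

*Proof.* Merge the iterations into $T$ rounds of nearly equal length. The *pattern* of a column is the set of rounds in which it is sampled. Let $D_\pi$ be the coordinate projection onto the columns with pattern $\pi$.

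Consider a rate one Poisson clock on $[0,\theta]$, with time cut into $T$ equal intervals. Its pattern is the set of intervals in which it rings. The patterns of two distinct columns converge in law to those of two independent clocks. By Chebyshev's inequality, $\operatorname{tr}D_\pi/m$ converges in probability to the probability that a clock has pattern $\pi$.

*The weights.* For $j\ge1$ and patterns $\pi_0,\dots,\pi_j$, consider the word with $L_i(G)=D_{\pi_i}GD_{\pi_{i-1}}$. For diagonal $D$ we have $\mathbb E[GDG]=((\operatorname{tr}D)I+D)/m$. Applying this identity successively to $G_j,\dots,G_1$ shows that these words form a splitting, with weights
$$\prod_{i=0}^j\frac{\operatorname{tr}D_{\pi_i}}m+o(1).$$

An entry is read whenever one of its two columns is sampled. The map $\Delta_{s,t}$ keeps the entries read in round $t$ but not in rounds $s,\dots,t-1$. Our splitting therefore refines (10). A pattern word belongs to a timely word exactly when there are rounds
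$$t_1\le\dots\le t_j\le T\quad\text{with}\quad t_i\in\pi_{i-1}\cup\pi_i. \tag{14}$$
So $\rho_j$ converges to the probability of (14) for $j+1$ independent clocks.

*The limit of short rounds.* Put a clock on each vertex of the path $0,1,2,\dots$. Start a token at $0$, and let it cross the next edge whenever an endpoint of that edge rings. From vertex $i$, it moves to $i+1$ if clock $i$ rings. It moves to $i+2$ if clock $i+1$ rings, since that ring opens two consecutive edges. Its position at time $\theta$ is thus $N_\theta=N'+2N''$, with $N'$ and $N''$ independent Poisson variables of mean $\theta$.

If $\pi_0,\dots,\pi_j$ are pairwise disjoint, then (14) holds exactly when $N_\theta\ge j$. Disjointness fails with probability at most $(j+1)^2\theta^2/T$. Letting $m\to\infty$ and then $T\to\infty$, we find
$$e^*\to(1-q)\sum_{j\ge0}q^j\,\mathbb P(N_\theta<j)=\mathbb E\,q^{N_\theta+1}=q\,e^{-\theta(1-q)}e^{-\theta(1-q^2)}.$$
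The lower bound now follows from Theorem 5.2(i).

*Attaining the curve.* We must run (12) without storing a whole round. Keep only the pattern words of length at most $J$ that satisfy (14) and have pairwise disjoint patterns. Perform step $i$ in round $t_i$.

A round lies in at most one pattern of such a word, say $\pi_i$. Only steps $i$ and $i+1$ can then fall in that round. Step $i$ needs, for each column $c$ of pattern $\pi_i$, the inner product of that column with a vector known from earlier rounds. This yields $(v_i)_c$. Step $i+1$ needs the sum of $(v_i)_cD_{\pi_{i+1}}Ge_c$ over the same columns. Both steps can be done one column at a time, at its first appearance in the round.

The discarded timely words of length $j$ have weight at most $(j+1)^2\theta^2/T+o_P(1)$. Choose $J$ large and then $T$ large, and apply Lemma 4.2. ∎

### 6.1 Comparing the optimal Subsample method with CG

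We charge $m$ columns, or one pass, for a product with $A$. The Krylov space built from $J$ products is asymptotically spanned by $h_0,\dots,h_J$. Its best element has error $q^{J+1}+o_P(1)$, and CG attains the same exponential rate. The ratio between the optimal Subsample rate and the rate of CG is therefore
$$\frac{2-q-q^2}{\log(1/q)}.$$

This ratio is below $3$, because $1-x<\log(1/x)$ for $x=q$ and $x=q^2$. It tends to $3$ as $\kappa\to\infty$.

The function $2-q-q^2+\log q$ increases on $(0,\frac12)$ and decreases to zero on $(\frac12,1)$. Its only root in $(0,1)$ is $q\approx0.164$. So the ratio exceeds one exactly when $\kappa$ exceeds the corresponding value, which is about $5.6$.

## 7 Subquadratic memory and adaptive sampling

We now consider *entrywise solvers*. In iteration $k$, such a solver chooses a nonempty set of $o(m^2)$ entries of $A$ as a function of $z_{k-1}$. It reads them exactly and updates its state arbitrarily. Its cost is the total number of entries read, counting repetitions. Here we allow $r\ge1$ right-hand sides.

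For these solvers we can arrange that each message sees only one hidden factor. This permits much longer messages than Lemma 5.1 does.

**Lemma 7.1.** Fix $n$. Let $Y_1,\dots,Y_n$ be independent admissible $m\times m$ matrices, and let $B_1,\dots,B_n$ be deterministic with $\|B_l\|\le1$. Consider a sequence of messages, of total length $M=o(m^2)$, divided into $n$ consecutive phases. Suppose that:

- each message is a function of the earlier messages and of at most one $Y_l$, specified in advance;
- no message in phase $l$ uses $Y_l$.

Let $\hat w$ be a function of the messages with $\|\hat w\|_F\le1$. If $2\le p=O(m)$ and $p=o(mr)$, then
$$\|\langle\hat w,Y_nB_n\cdots Y_1B_1b\rangle\|_p\to0.$$

*Proof.* Let $\Pi_l$ be the messages up to the end of phase $l$, and let $\gamma_l$ be the law of $Y_l$. The inputs that produce a given value of $\Pi_l$ form a product set. Given $\Pi_l$, the matrices are therefore independent, and $Y_l$ has law $\nu_l=\gamma_l(\cdot\mid\mathcal C_l)$ for some set $\mathcal C_l$. This set is determined by $\Pi_{l-1}$, because phase $l$ does not use $Y_l$.

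*Coupling.* Put $\beta=m^{3/2}$ and $R^2=8(M+3\beta)/m=o(m)$. There are at most $2^M$ transcripts, and each has probability at most $\gamma_l(\mathcal C_l)$. Hence $\gamma_l(\mathcal C_l)\ge e^{-M-\beta}$ except with probability $e^{-\beta}$.

When this bound holds, any set $F$ with $\nu_l(F)>e^{-\beta}$ has $\gamma_l(F)\ge e^{-M-2\beta}$. By (F3), its $R$-neighbourhood has $\gamma_l$-measure at least $1-e^{-\beta}$. By (F4), we can then couple $\nu_l$ with $\gamma_l$ so that the distance exceeds $R$ with probability at most $e^{-\beta}$. For the other transcripts, use any coupling.

Realize these couplings with independent auxiliary randomness for each $l$. We obtain $Y_l=Y_l'+Y_l''$ with the following properties.

- $Y_l'$ has law $\gamma_l$. It is independent of $\Pi_l$, the other matrices and their auxiliary randomness, taken together.
- $Y_{l+1}''$ is a function of $\Pi_l$, $Y_{l+1}$ and its auxiliary randomness.
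- $\|Y_l''\|_F\le R$ except with probability $2e^{-\beta}$. We may take $Y_1''=0$, since $\mathcal C_1$ is the whole space.

By (F1), in $L^{Cp}$ for any fixed $C$ we have $\|Y_l''\|=O(1)$ and $\|Y_l''\|_F=o(\sqrt m)$. The exceptional event is negligible here because $\beta/p$ is at least of order $\sqrt m$.

*Propagating the error.* Let $y_l=B_lY_{l-1}B_{l-1}\cdots Y_1B_1b$. In the same spaces $L^{Cp}$ we have $\|y_l\|_F=O(1)$ and $\|y_l\|=O(r^{-1/2})$. With $H=Y_{l+1}''B_{l+1}$,
$$Y_{l+1}''y_{l+1}=HY_l'y_l+HY_l''y_l. \tag{15}$$
The matrix $Y_l'$ is independent of $(H,y_l)$. By (F2), the conditional $L^p$ norm of $\|HY_l'y_l\|_F$ is at most a constant times
$$m^{-1/2}\big(\|H\|_F\|y_l\|_F+\sqrt p\,\|H\|\,\|y_l\|\big).$$
This is $o(1)$ in $L^p$, and the same holds with $Cp$ in place of $p$. By (15), Hölder's inequality and induction, $\|Y_n''y_n\|_F\to0$ in $L^p$.

Finally, given $(\hat w,y_n)$, the variable $\langle\hat w,Y_n'y_n\rangle$ is centered Gaussian with variance at most $\frac2m\|y_n\|^2$. Its $L^p$ norm is $O(\sqrt{p/(mr)})=o(1)$. ∎

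**Theorem 7.2 (Time and space).** Fix $\kappa$ and $\theta$. Consider an entrywise solver for (2) with $o(m^2)$ bits of memory that reads at most $\theta m^2$ entries. Assume one of the following.

(a) For each seed, the sequence of sets it reads belongs to a list of $e^{o(m)}$ sequences.

(b) It reads whole columns, chosen adaptively in any way, and $r\to\infty$.

Then with high probability
$$\operatorname{err}(\hat w)\ge\tfrac13\,q^{256\theta+2}.$$

*Proof.* Fix a large $J$, and then a small $\eta\le1/128$.

*Schedules.* Cut the run into *windows* of consecutive iterations, each containing between $\eta m^2$ and $2\eta m^2$ reads. The last window may be shorter. There are at most $\theta/\eta+1$ windows. Merge them greedily into rounds of at most $m^2/64$ reads. Adding empty rounds if necessary, we have $T=\lfloor128\theta+1\rfloor$ rounds.

A *schedule* records the iterations in each window, the set of entries it reads, and the grouping into rounds. There are $e^{o(m)}$ possible schedules in case (a). There are $e^{O(m)}$ in case (b), since each window reads one of $2^m$ sets of columns. In both cases there are at most $e^p$, with $2\le p=O(m)$ and $p=o(mr)$.

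Fix a schedule $\Gamma$. Let $\hat w_\Gamma$ be the output of a simulation that aborts and returns zero if the solver requests an entry not listed for the current window. Each window of this simulation looks at a fixed set of entries. On runs that follow $\Gamma$, we have $\hat w_\Gamma=\hat w$.

*A splitting.* The *pattern* of an entry is the set of windows that read it, with symmetric entries identified. Let $Q_\pi$ be the projection of $\mathcal S$ onto the entries of pattern $\pi$. For $T\le n\le J/2$, the words
$$L=(\mathrm{Id},Q_{\pi_1},\mathrm{Id},Q_{\pi_2},\dots,\mathrm{Id},Q_{\pi_n})$$
form a splitting of length $2n$. We remove two kinds of words from it.

First, remove those for which there are rounds $t_1\le\dots\le t_n\le T$ such that $\pi_l$ contains a window of round $t_l$ for every $l$. For fixed $t_l$, the ranks of the eligible $Q_{\pi_l}$ sum to at most $m^2/64$. By Lemma 4.1(d), the weight removed is at most
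$$\binom{T+n-1}{n}16^{-n}\le\tfrac14 .$$

Second, remove those in which two of the patterns share a window. We have $\sum_\pi4\operatorname{rank}(Q_\pi)/m^2\le3$. By Lemma 4.1(d), the weight removed is at most
$$n^2\,3^n\,(\theta/\eta+1)(8\eta)^2,$$
which is below $1/20$ for small $\eta$.

The remaining family $\mathcal U_{2n}$ has weight at least $0.7$. For all other lengths, let $\mathcal U_j$ be empty.

*The remaining words are uncorrelated with the output.* Let $L\in\mathcal U_{2n}$ and put $Y_l=Q_{\pi_l}(G_{2l})$. Condition on all $G_{2l-1}$ and all $G_{2l}-Y_l$. Since the patterns are disjoint, each window sees at most one $Y_l$. Take as messages the states at the ends of the windows, each with an abort flag. Their total length is $o(m^2)$.

Put $t_0=1$. Let $t_l$ be the first round $t\ge t_{l-1}$ that contains a window of $\pi_l$, or $T+1$ if there is none. The first removal ensures that $t_n=T+1$. The intervals $[t_{l-1},t_l)$ thus divide the whole run into $n$ phases, and phase $l$ does not see $Y_l$.

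Apply Lemma 7.1 with $B_l=G_{2l-1}/\|G_{2l-1}\|$. Together with (F1) and (4), it gives $\|\langle\hat w_\Gamma,V_L\rangle\|_p=o(1)$, uniformly in $\Gamma$.

*Conclusion.* Let $\psi_\Gamma$ be the vector of Lemma 4.2 for these families. Taking the maximum over $e^p$ schedules costs a factor $e$ in $L^p$, so
$$\max_\Gamma|\langle\hat w_\Gamma,\psi_\Gamma\rangle|=o_P(1).$$
The error in (7) is also uniform in $\Gamma$. We may therefore apply (7) to the schedule actually followed, which gives
$$\|\hat w-w_J\|_F^2\ge0.7\sum_{T\le n\le J/2}q^{2n}-o_P(1).$$
As $J\to\infty$, the main term multiplied by $1-q$ tends to $0.7\,q^{2T}/(1+q)\ge0.35\,q^{2T}$. Since $2T\le256\theta+2$, the theorem follows from (6). ∎

As in (13), reaching a small fixed error takes $\Omega\big(m^2(\sqrt\kappa-1)\log(1/\epsilon)\big)$ reads. For $\kappa\ge2$, the recurrence for $w_J$ matches this bound with $O(mr\log m)$ bits.

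Case (a) includes cyclic orders, reshuffling, independent sampling and reading submatrices. It also includes greedy selection from polynomially many blocks of $\tau$ columns, where $\log^2m\le\tau=o(m)$. Case (b) includes every greedy or learned rule for selecting columns in multi-output ridge regression, however slowly the number of outputs grows.

## Appendix A: Auxiliary facts

Let $Y$ be an admissible matrix with law $\gamma$. Distances are measured in the Frobenius norm, and $C$ is an absolute constant.

**(F1) Spectral norm.** If $Y$ has $m$ rows and at most $m$ columns, then $(\mathbb E\|Y\|^p)^{1/p}\le C(1+\sqrt{p/m})$. This is standard for independent entries of variance $2/m$. The general case follows by adding an independent Gaussian matrix and applying Jensen's inequality.

**(F2) Poincaré inequality** [Pis86]. For locally Lipschitz $f$ and $p\ge2$,
$$\|f(Y)-\mathbb Ef(Y)\|_p\le C\sqrt{p/m}\;\big\|\,\|\nabla f(Y)\|_F\big\|_p .$$

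**(F3) Transport inequality** [Tal96]. Every probability measure $\nu$ satisfies $W_2(\nu,\gamma)^2\le\frac4m\mathrm{KL}(\nu\,\|\,\gamma)$, where $W_2$ is the quadratic Wasserstein distance. We use two consequences.

- For any random variable $Z$, there is a matrix $Y'\sim\gamma$ independent of $Z$ with $\mathbb E\|Y-Y'\|_F^2\le\frac4m\mathrm I(Y;Z)$. To see this, apply the inequality to the conditional law of $Y$ given $Z$.
- Sets $F$ and $F'$ at distance at least $R$ satisfy $\gamma(F)\gamma(F')\le e^{-mR^2/8}$. To see this, apply it to $\gamma(\cdot\mid F)$ and $\gamma(\cdot\mid F')$ and use the triangle inequality.

**(F4) Strassen's theorem** [Str65]. Suppose $\nu(F)\le\gamma(F^R)+\delta$ for every closed set $F$, where $F^R$ is its closed $R$-neighbourhood. Then $\nu$ and $\gamma$ have a coupling under which the distance exceeds $R$ with probability at most $\delta$.

**(F5) Wick products** [Jan97, Chapters 3 and 4]. For centered jointly Gaussian variables, $:\!\xi_1\cdots\xi_j\!:$ is the component of $\xi_1\cdots\xi_j$ orthogonal to all polynomials of lower degree. It is multilinear, and it equals the ordinary product when the factors are independent. Its conditional expectation given a jointly Gaussian vector is the Wick product of the conditional expectations of the factors. Moreover,
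$$\mathbb E\big[:\!\xi_1\cdots\xi_j\!:\;:\!\zeta_1\cdots\zeta_j\!:\big]=\sum_\sigma\prod_i\mathbb E[\xi_i\zeta_{\sigma(i)}],$$
where the sum is over all permutations, and
$$\zeta\,:\!\xi_1\cdots\xi_j\!:\;=\;:\!\zeta\,\xi_1\cdots\xi_j\!:+\sum_i\mathbb E[\zeta\xi_i]\,:\!\prod_{l\ne i}\xi_l\!:\,.$$
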